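# An optimal stepwise bound on the inertial factors of the Krasnosel'skiĭ-Mann iteration with coefficients in [1/2, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial Krasnosel'skiĭ-Mann iteration for a non-expansive operator with a fixed point, acting on a closed affine subset of a real Hilbert space. For coefficients $\alpha_k\in[1/2,1-\varepsilon]$, Dong proved weak convergence when the inertial factors are non-decreasing and each factor $t_{k+1}$ is bounded by an explicit function of $\alpha_k$. We find the best possible stepwise bound on $[1/2,1]$. It is $0\le t_{k+1}\le\tau(\alpha_k)$, where $\tau$ is the curve known from constant parameters, and it needs neither monotonicity nor a safety margin. Under this bound, weak convergence to a fixed point holds for all such operators if and only if $\sum\lambda_k(1-\lambda_k)=+\infty$, where $\lambda_k=\alpha_k(1+t_{k+1})$. Coefficients below $1/2$ are also allowed, with the smaller bound $\min\{\sqrt{\alpha_k},1/3\}$. Examples show that $\tau$ cannot be used on all of $[9/23,1]$, and that the theorem is false for continuous quasi-non-expansive operators.

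**Keywords** Non-expansive operator · fixed point · Krasnosel'skiĭ-Mann iteration · inertial factor · Douglas-Rachford splitting

**Mathematics Subject Classification** 47H09 · 47J26 · 65K15

## 1 Introduction

Let $\mathcal C$ be a nonempty closed affine subset of a real Hilbert space $\mathcal H$, and let $T:\mathcal C\to\mathcal C$ be non-expansive with a fixed point. By a classical theorem going back to Groetsch [9], the Krasnosel'skiĭ-Mann iteration [10, 13]

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k),\qquad \alpha_k\in[0,1],$$

converges weakly to a fixed point whenever $\sum\alpha_k(1-\alpha_k)=+\infty$. Following Alvarez and Attouch [1], Maingé [12] introduced the inertial version

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots, \tag{1}$$

with $x_{-1},x_0\in\mathcal C$. Convergence conditions that do not involve the iterates were given in [6]. Dong [8] then considered the range $\alpha_k\ge1/2$, which corresponds to the Peaceman/Douglas-Rachford splitting [11], and obtained the simple condition

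$$\alpha_k\in[1/2,1-\varepsilon],\qquad t_0=0,\qquad 0\le t_k\le t_{k+1}\le\frac{1-(1+\varepsilon)\alpha_k}{1+\alpha_k}. \tag{2}$$

For constant parameters, convergence is known under the weaker condition $t<\tau(\alpha)$, where

$$\tau(\alpha):=\frac{2(1-\alpha)}{2-\alpha+\sqrt{\alpha(8-7\alpha)}};$$

see [2, 3, 7, 14] and [8, Remark 4.1]. For variable parameters, the results of [2, 7, 8, 14] require non-decreasing factors in (1). Attouch and Cabot [3] allow non-monotone factors, under a condition that couples consecutive parameters with a series formed from all later factors.

The attraction of (2) is that the bound on the next factor is read off from the current coefficient. Monotonicity takes much of this freedom away, because a single coefficient close to $1$ forces all earlier factors to be close to $0$. This raises the following question. What is the largest function of $\alpha_k$ alone that can serve as a bound on $t_{k+1}$, when nothing is assumed about how the parameters change?

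We answer this question on $[1/2,1]$. Put

$$\phi(\alpha):=\begin{cases}\tau(\alpha),&1/2\le\alpha\le1,\\ \min\{\sqrt\alpha,\,1/3\},&0\le\alpha\le1/2.\end{cases}$$

Our main result, Theorem 4.1, assumes only that

$$\alpha_k\in[0,1],\qquad 0\le t_{k+1}\le\phi(\alpha_k),\qquad k=0,1,\dots \tag{3}$$

Under (3) the iterates are bounded. They converge weakly to a fixed point for all $\mathcal H$, $\mathcal C$, $T$ and starting points if and only if

$$\sum_{k=0}^{+\infty}\lambda_k(1-\lambda_k)=+\infty,\qquad\text{where }\lambda_k:=\alpha_k(1+t_{k+1}). \tag{4}$$

This contains the theorems of Groetsch and of Dong. The function $\phi$ cannot be increased at any point of $[1/2,1]$. Below $1/2$ we do not claim that $\phi$ is optimal, except for its order $\sqrt\alpha$ at $0$.

The theorem says that, for coefficients in $[1/2,1]$, one may switch arbitrarily among pairs $(\alpha_k,t_{k+1})$ on or below the curve $\tau$. This is not a formal consequence of the constant case, since it is false for coefficients in $[9/23,1]$. It is also false for continuous quasi-non-expansive operators, even with a uniform margin below $\tau$. Hence it cannot be obtained by the arguments of [7, 8, 14], whose estimates compare the iterates only with a fixed point. Our proof also compares consecutive iterates, and adds to the usual energy a multiple of the squared residual whose weight depends on the later factors.

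Sect. 2 collects elementary facts, and Sect. 3 states the closest earlier theorems. Sect. 4 proves the main result, and Sect. 5 applies it to splitting methods. Sect. 6 gives the examples, and Sect. 7 concludes. One scalar inequality is proved in the Appendix.

## 2 Preliminary Results

**Definition 1** An operator $T:\mathcal C\to\mathcal C$ is *non-expansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\mathcal C$. It is *quasi-non-expansive* if its fixed point set $\operatorname{Fix}T$ is nonempty and this inequality holds for all $x\in\mathcal C$ and $y\in\operatorname{Fix}T$.

The following standard lemma combines the demiclosedness principle with Opial's lemma; see [4, 15].

**Lemma 2.1** *Let $T:\mathcal C\to\mathcal C$ be non-expansive with $\operatorname{Fix}T\ne\emptyset$, and let $\{x_k\}\subset\mathcal C$. If $\|x_k-T(x_k)\|\to0$ and $\lim\|x_k-z\|$ exists for every $z\in\operatorname{Fix}T$, then $\{x_k\}$ converges weakly to a fixed point of $T$.*

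It is convenient to work with the inverse of $\tau$. For $t\in[0,1]$ let

$$a(t):=\frac{(1-t)^2}{1-t+2t^2},\qquad\text{so that}\qquad a'(t)=-\frac{(1-t)(1+3t)}{(1-t+2t^2)^2}.$$

The function $a$ decreases strictly from $1$ to $0$, and $a(1/3)=1/2$. Solving $a(t)=\alpha$ gives $t=\tau(\alpha)$. Therefore the conditions $\alpha\in[0,1]$ and $0\le t\le\phi(\alpha)$ are equivalent to

$$0\le t\le1/3,\qquad t^2\le\alpha\le a(t).$$

We call such a pair $(\alpha,t)$ *admissible*.

**Lemma 2.2** *Let $(\alpha,t)$ be admissible and let $\lambda:=\alpha(1+t)$. Then*

*(a) $\frac83t^2\le1-(1+t)a(t)\le4t^2$;*

*(b) $t^2\le\lambda\le1-\frac83t^2$;*

*(c) $\frac89t^2\le\lambda(1-\lambda)\le2\alpha(a(t)-\alpha)+4t^2$;*

*(d) if $\alpha\ge1/2$, then $a(t)-\alpha\ge\tau(\alpha)-t$.*

*Proof* On $[0,1/3]$ we have $7/8\le1-t+2t^2\le1$. Thus (a) follows from

$$1-(1+t)a(t)=\frac{t^2(3-t)}{1-t+2t^2}.$$

Item (b) follows from (a) and $t^2\le\alpha\le a(t)$. It implies $\lambda(1-\lambda)\ge t^2(1-t^2)\ge\frac89t^2$. For the upper bound in (c), multiply

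$$1-\lambda=(1+t)(a(t)-\alpha)+\big[1-(1+t)a(t)\big] \tag{5}$$

by $\lambda\le\min\{1,\frac43\alpha\}$. Finally, (d) holds because $a'\le-1$ on $[0,1/3]$. ∎

## 3 Inertial Krasnosel'skiĭ-Mann iteration

For comparison, we state two earlier results on (1). In both, $T:\mathcal C\to\mathcal C$ is non-expansive and has a fixed point.

**Proposition 1** (Dong [8, Theorem 4.1]) *If (2) holds for some $\varepsilon>0$, then $\sum\|x_{k+1}-x_k\|^2<+\infty$ and $\{x_k\}$ converges weakly to a fixed point of $T$.*

**Proposition 2** (Maulén, Fierro and Peypouquet [14, Theorems 4 and 6]) *The same conclusions hold if $\{t_k\}\subset[0,1)$ is non-decreasing, $\{\alpha_k\}\subset(0,1)$, $\inf\alpha_k>0$ and, with $\nu_k:=1/\alpha_k-1$,*

$$\limsup_{k\to+\infty}\big[t_k(1+t_k)+\nu_kt_k(1-t_k)-\nu_{k-1}(1-t_{k-1})\big]<0.$$

Proposition 2 is proved in [14] for families of quasi-non-expansive operators with a demiclosedness property. Cortild and Peypouquet [7] extend it to perturbed iterations with two extrapolations.

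The hypotheses of either proposition imply

$$\sup_kt_k<\tau\Big(\limsup_{k\to+\infty}\alpha_k\Big). \tag{6}$$

For Proposition 1, this follows from monotonicity and the inequality

$$\frac{1-\alpha}{1+\alpha}\le\tau(\alpha),\qquad 1/2\le\alpha\le1, \tag{7}$$

which holds because $\alpha(8-7\alpha)\le9\alpha^2$ on this interval. For Proposition 2, put $t:=\lim t_k$ and $\nu:=\liminf\nu_k$. A subsequence along which $\nu_{k-1}\to\nu$ gives $t(1+t)<\nu(1-t)^2$, which is (6).

Thus in both results the largest recurring coefficient limits every inertial factor. Condition (3) removes this restriction.

## 4 Convergence

Let $\{x_k\}$ and $\{y_k\}$ be generated by (1), with $t_k\ge0$ for $k\ge1$ and $\sup_{k\ge1}t_k<1$. Define

$$s_k:=\sum_{j=1}^{+\infty}t_{k+1}t_{k+2}\cdots t_{k+j},\qquad\text{so that}\qquad s_k=t_{k+1}(1+s_{k+1}).$$

These numbers serve only in the proofs. Under (3) we have $t_{k+1}\le s_k\le\frac32t_{k+1}\le\frac12$. We also set

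$$r_k:=y_k-T(y_k),\qquad u_k:=\alpha_kr_k,\qquad p_k:=x_k-y_k,$$

$$e_k:=p_k-s_ku_k,\qquad w_k:=y_k-s_kp_k=x_k-(1+s_k)p_k.$$

The weights $1+s_k$ are those of Attouch and Cabot [3]. The point $w_k$ is the analogue of the auxiliary point used for accelerated gradient methods [5].

Since $x_{k+1}=y_k-u_k$, we have

$$x_k-x_{k+1}=p_k+u_k,\qquad p_{k+1}=t_{k+1}(p_k+u_k),\qquad y_k-y_{k+1}=u_k+p_{k+1}. \tag{8}$$

It follows that

$$(1+s_{k+1})p_{k+1}=s_k(p_k+u_k),\qquad w_{k+1}=w_k-(1+s_k)u_k. \tag{9}$$

Finally, let

$$D(s):=1+s+2s^2,\qquad f(\alpha,s):=(1+s)\,\alpha\,\big(1-\alpha D(s)\big).$$

**Lemma 4.1** *Let $T$ be non-expansive, let $z\in\operatorname{Fix}T$, and put $E_k:=\|w_k-z\|^2+(1+s_k)^2\|p_k\|^2$. Then*

$$E_{k+1}\le E_k-(1+2s_k)\|e_k\|^2-f(\alpha_k,s_k)\|r_k\|^2.$$

*Proof* We omit the index $k$. By (9) and $w=y-sp$,

$$\begin{aligned}E_{k+1}-E_k={}&-2(1+s)\langle u,y-z\rangle+2s(1+s)\langle u,p\rangle+(1+s)^2\|u\|^2\\&+s^2\|p+u\|^2-(1+s)^2\|p\|^2\\={}&-2(1+s)\langle u,y-z\rangle-(1+2s)\|p-su\|^2+(1+2s+3s^2+2s^3)\|u\|^2.\end{aligned}$$

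The last coefficient equals $(1+s)D(s)$. The inequality $\|T(y)-z\|\le\|y-z\|$ is equivalent to $2\langle r,y-z\rangle\ge\|r\|^2$. Substituting $u=\alpha r$ finishes the proof. ∎

Under (3), the number $f(\alpha_k,s_k)$ may be negative, so $E_k$ need not decrease. The next two lemmas correct this. The first is an inertial substitute for the classical monotonicity of the Krasnosel'skiĭ-Mann residuals.

**Lemma 4.2** *If $T$ is non-expansive and (3) holds, then*

$$\|r_{k+1}\|^2\le\|r_k\|^2+\tfrac98\|e_k\|^2.$$

*Proof* Write $t:=t_{k+1}$ and $\ell:=\alpha_k(1+t+ts_k)$. By (8), $y_k-y_{k+1}=\ell r_k+te_k$. Since

$$r_{k+1}=\big[r_k-(y_k-y_{k+1})\big]+\big[T(y_k)-T(y_{k+1})\big],$$

non-expansiveness gives

$$\|r_{k+1}\|\le\|(1-\ell)r_k-te_k\|+\|\ell r_k+te_k\|.$$

If $t=0$, then $\ell=\alpha_k\in[0,1]$, and so $\|r_{k+1}\|\le\|r_k\|$.

Let $t>0$. Lemma 2.2(b) and $0\le\alpha_kts_k\le\frac32t^2$ give $t^2\le\ell\le1-t^2$. By the Cauchy-Schwarz inequality,

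$$\|r_{k+1}\|^2\le\frac{\|(1-\ell)r_k-te_k\|^2}{1-\ell}+\frac{\|\ell r_k+te_k\|^2}{\ell}=\|r_k\|^2+\frac{t^2}{\ell(1-\ell)}\|e_k\|^2.$$

It remains to note that $\ell(1-\ell)\ge t^2(1-t^2)\ge\frac89t^2$. ∎

We shall add $K(s_k)\|r_k\|^2$ to $E_k$, where

$$K(s):=\int_s^{1/2}c(v)\,dv,\qquad c(v):=\frac{v(1+v)(1+4v)}{D(v)^2}.$$

The function $c$ is chosen so that the left-hand side of (10) below is stationary in $s'$ at every constant parameter pair on the curve $\alpha=a(t)$. The proof of the following lemma is in the Appendix.

**Lemma 4.3** *We have $0\le K\le3/16$ on $[0,1/2]$. If $(\alpha,t)$ is admissible, $s'\in[0,1/2]$ and $s=t(1+s')$, then*

$$f(\alpha,s)+K(s)-K(s')\ge\frac1{48}\Big[\alpha\big(a(t)-\alpha\big)+(s-s')^2\Big]. \tag{10}$$

We can now prove the main result.

**Theorem 4.1** *Assume (3), with $t_0$ arbitrary. Let $\mathcal C\subseteq\mathcal H$ be nonempty, closed and affine, and let $T:\mathcal C\to\mathcal C$ be non-expansive with a fixed point. For any $x_{-1},x_0\in\mathcal C$, the iteration (1) satisfies the following.*

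*(i) The sequence $\{x_k\}$ is bounded, and*

$$\sum_{k=0}^{+\infty}\big(a(t_{k+1})-\alpha_k\big)\|x_{k+1}-x_k\|^2<+\infty.$$

*(ii) If (4) holds, then $\|x_k-T(x_k)\|\to0$ and $\{x_k\}$ converges weakly to a fixed point of $T$.*

*Conversely:*

*(iii) If (4) fails, then there are a rotation $T$ of $\mathbb R^2$ with $\operatorname{Fix}T=\{0\}$ and starting points $x_{-1}=x_0$ for which $\inf_k\|x_k\|>0$.*

*Proof* (i) Fix $z\in\operatorname{Fix}T$ and put

$$L_k:=E_k+K(s_k)\|r_k\|^2\ge0,\qquad m_k:=\alpha_k\big(a(t_{k+1})-\alpha_k\big)\ge0.$$

Lemmas 4.1 and 4.2 give

$$L_{k+1}\le L_k-\Big(1-\tfrac98K(s_{k+1})\Big)\|e_k\|^2-\big[f(\alpha_k,s_k)+K(s_k)-K(s_{k+1})\big]\|r_k\|^2.$$

By Lemma 4.3 and $\frac98\cdot\frac3{16}<\frac14$, we obtain

$$L_{k+1}\le L_k-\frac34\|e_k\|^2-\frac1{48}\big[m_k+(s_k-s_{k+1})^2\big]\|r_k\|^2. \tag{11}$$

Hence $\{L_k\}$ converges, and $\{w_k\}$ and $\{p_k\}$ are bounded. So are $\{x_k\}$ and $\{y_k\}$, and also $\{r_k\}$ and $\{u_k\}$, because $\|r_k\|\le2\|y_k-z\|$. Moreover,

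$$\sum\|e_k\|^2<+\infty,\qquad\sum\big[m_k+(s_k-s_{k+1})^2\big]\|r_k\|^2<+\infty. \tag{12}$$

By (8), $x_k-x_{k+1}=e_k+(1+s_k)\alpha_kr_k$. Therefore

$$\big(a(t_{k+1})-\alpha_k\big)\|x_{k+1}-x_k\|^2\le2\|e_k\|^2+\tfrac92m_k\|r_k\|^2,$$

and (i) follows.

(ii) By Lemma 4.2 and (12), the limit $\rho:=\lim\|r_k\|$ exists. We claim that $\rho=0$. This needs an argument, because every $m_k$ may vanish.

Suppose that $\rho>0$. Then (12) yields

$$\sum m_k<+\infty,\qquad\sum(s_k-s_{k+1})^2<+\infty. \tag{13}$$

By (4) and Lemma 2.2(c), $\sum t_{k+1}^2=+\infty$, and hence $\sum s_k^2=+\infty$. If $\alpha_k<1/4$, then $a(t_{k+1})-\alpha_k\ge1/4$, so that

$$s_k^2\le\tfrac94t_{k+1}^2\le\tfrac94\alpha_k\le9m_k.$$

Consequently,

$$\sum_{k:\ \alpha_k\ge1/4}s_k^2=+\infty. \tag{14}$$

We next show that $u_k$ is almost constant on arbitrarily long blocks of indices. By (8),

$$e_{k+1}-t_{k+1}e_k=t_{k+1}(1+s_k)u_k-s_{k+1}u_{k+1}.$$

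Since $t_{k+1}(1+s_k)=s_k+t_{k+1}(s_k-s_{k+1})$, this can be written as

$$s_k(u_k-u_{k+1})=e_{k+1}-t_{k+1}e_k-(s_k-s_{k+1})(t_{k+1}u_k+u_{k+1}).$$

By (12), (13) and the boundedness of $\{u_k\}$, the sequence $\{s_k\|u_k-u_{k+1}\|\}$ is square-summable. For each fixed $j$, the sequence $\{s_k-s_{k+j}\}_k$ is square-summable by (13). Hence so is $\{s_k\|u_{k+j}-u_{k+j+1}\|\}_k$.

Fix $N\ge1$ and put

$$\delta_k:=\sum_{j=0}^{N-1}\|u_{k+j}-u_{k+j+1}\|.$$

We have shown that $\sum s_k^2\delta_k^2<+\infty$. By (14), there are arbitrarily large $k$ with $\alpha_k\ge1/4$ and $\delta_k\le\rho/16$. Choose one for which also $\|r_k\|\ge\rho/2$, so that $\|u_k\|\ge\rho/8$. Then (9) gives

$$\|w_k-w_{k+N}\|=\Big\|\sum_{j=0}^{N-1}(1+s_{k+j})u_{k+j}\Big\|\ge\big(\|u_k\|-\delta_k\big)\sum_{j=0}^{N-1}(1+s_{k+j})\ge\frac{N\rho}{16}.$$

As $N$ is arbitrary, this contradicts the boundedness of $\{w_k\}$. Thus $\rho=0$.

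It follows that $p_k=e_k+s_ku_k\to0$ and

$$\|x_k-T(x_k)\|\le\|r_k\|+2\|p_k\|\to0.$$

Also $w_k-x_k\to0$, so $L_k-\|x_k-z\|^2\to0$. Hence $\lim\|x_k-z\|$ exists. Since $z\in\operatorname{Fix}T$ was arbitrary, Lemma 2.1 proves (ii).

(iii) Let $\Lambda:=\sum\lambda_k(1-\lambda_k)<+\infty$. Identify $\mathbb R^2$ with $\mathbb C$ and take $x_{-1}=x_0=1$. Then $y_0=1$ and $p_0=0$, and we may assume $t_0=0$. By Lemma 2.2(c),

$$\sum t_kt_{k+1}\le\sum t_k^2\le\tfrac98\Lambda.$$

Let $T(y):=\omega y$, where $|\omega|=1$ and $\eta:=|1-\omega|>0$ is so small that $\eta+(4\eta+2\eta^2)\Lambda\le1/2$. By (8),

$$y_{k+1}=\mu_ky_k-t_{k+1}p_k,\qquad|p_{k+1}|\le t_{k+1}\big(|p_k|+\eta|y_k|\big),$$

where $\mu_k:=1-\lambda_k+\lambda_k\omega$. We have $1\ge|\mu_k|\ge|\mu_k|^2=1-\eta^2\lambda_k(1-\lambda_k)$.

By induction, $|y_k|\le2$ and $|p_k|\le3\eta t_k\le\eta$ for all $k$. Indeed, if these bounds hold up to $k$, then $|p_{k+1}|\le3\eta t_{k+1}$ and

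$$|y_{k+1}|\le1+3\eta\sum_{j\le k}t_jt_{j+1}\le1+4\eta\Lambda\le2.$$

Therefore

$$|y_{k+1}|\ge|y_k|-2\eta^2\lambda_k(1-\lambda_k)-3\eta t_kt_{k+1}.$$

Summing, we get $|x_k|\ge|y_k|-\eta\ge1-(2\eta^2+4\eta)\Lambda-\eta\ge1/2$ for all $k$. ∎

**Corollary 1** *Let $\mathcal C$ and $T$ be as in Theorem 4.1. Suppose that $\alpha_k\in[1/2,1]$ and $0\le t_{k+1}\le\tau(\alpha_k)$ for all $k$.*

*(a) If $\sum(1-\alpha_k)^2=+\infty$, then $\{x_k\}$ converges weakly to a fixed point of $T$.*

*(b) If $t_{k+1}\le\tau(\alpha_k)-\varepsilon$ for some $\varepsilon>0$ and all $k$, then the same conclusion holds, and $\sum\|x_{k+1}-x_k\|^2<+\infty$.*

*Proof* Here $\lambda_k\ge1/2$, so (4) is equivalent to $\sum(1-\lambda_k)=+\infty$. By Lemma 2.2(b),

$$1-\alpha_k\le1-\lambda_k+t_{k+1}\le2\sqrt{1-\lambda_k},$$

which proves (a). In case (b), relation (5) and Lemma 2.2 give $1-\lambda_k\ge a(t_{k+1})-\alpha_k\ge\varepsilon$. Now apply Theorem 4.1(i) and (ii). ∎

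**Remark 4.1** By (7), condition (2) implies $t_{k+1}\le\tau(\alpha_k)-\varepsilon/3$. Thus Corollary 1(b) contains Proposition 1. Applied to a tail of the iteration, it covers all nonnegative factors satisfying (6) with $\alpha_k\in[1/2,1]$, so it contains Proposition 2 in this range as well. When the coefficients stay below $1/2$, Proposition 2 can admit factors above $1/3$, and there the two results are complementary.

**Remark 4.2** Table 1 compares the stepwise bounds. Their ratio tends to $2$ as $\alpha\to1$.

Table 1: Upper bounds on $t_{k+1}$, truncated to three decimals

| $\alpha_k$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Condition (2) as $\varepsilon\to0$, non-decreasing factors | 0.333 | 0.250 | 0.176 | 0.111 | 0.052 |
| Condition (3), arbitrary factors | 0.333 | 0.274 | 0.216 | 0.154 | 0.085 |

The main gain appears when the coefficients vary. If $\alpha_k$ takes each of the values $0.5$ and $0.9$ infinitely often, then (6) forces every factor below $0.086$. Condition (3) allows $t_{k+1}=1/3$ whenever $\alpha_k=0.5$. If $\limsup\alpha_k=1$, then (6) cannot hold, whereas Theorem 4.1 still applies.

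**Remark 4.3** If $x_{-1}=x_0$, then $L_0\le\frac74\|x_0-z\|^2$. Summing (11) gives the explicit estimate

$$\sum_{k=0}^{+\infty}\alpha_k\big(a(t_{k+1})-\alpha_k\big)\|y_k-T(y_k)\|^2\le84\operatorname{dist}(x_0,\operatorname{Fix}T)^2.$$

## 5 Implications

Let $A,B:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, fix $\gamma>0$, and write $J_{\gamma A}:=(I+\gamma A)^{-1}$. The inertial Peaceman/Douglas-Rachford splitting method of [8] is

$$\begin{aligned}y_k&=x_k+t_k(x_k-x_{k-1}),\\ v_k&=J_{\gamma A}(y_k),\\ x_{k+1}&=y_k+2\alpha_k\big(J_{\gamma B}(2v_k-y_k)-v_k\big).\end{aligned} \tag{15}$$

**Theorem 5.1** *Assume that $A+B$ has a zero and that (3) and (4) hold. For any $x_{-1},x_0\in\mathcal H$, the sequence $\{x_k\}$ generated by (15) converges weakly to a point $x$ such that $J_{\gamma A}(x)$ is a zero of $A+B$.*

*Proof* The scheme (15) is (1) for the non-expansive operator $T:=(2J_{\gamma B}-I)(2J_{\gamma A}-I)$. The set of zeros of $A+B$ equals $J_{\gamma A}(\operatorname{Fix}T)$; see [4, Proposition 26.1]. In particular $\operatorname{Fix}T\neq\emptyset$, and Theorem 4.1(ii) applies. ∎

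Taking $B=0$ gives the corresponding statement for the relaxed inertial proximal point algorithm with a fixed proximal parameter.

Since (3) does not link different pairs $(\alpha_k,t_{k+1})$, the parameters may be selected during the run. Any procedure that returns $\alpha_k\in[1/2,1-\varepsilon]$ and $t_{k+1}\in[0,\tau(\alpha_k)]$ gives a weakly convergent method, even if it uses the computed iterates.

## 6 Examples

This section shows which features of Theorem 4.1 cannot be improved. We identify $\mathbb R^2$ with $\mathbb C$. Plane rotations were used in [7, Sect. 3.2] to test the constant-parameter condition numerically. The next lemma treats periodic parameters.

**Lemma 6.1** *Let the pairs $(\alpha_k,t_{k+1})\in[0,1]\times[0,1)$ be $N$-periodic. Let $\{n_k\}$ be the unique $N$-periodic solution of $n_{k+1}=t_{k+1}(n_k+\alpha_k)$, and put*

$$h_k:=(1+s_k)\alpha_k,\qquad V:=\sum_{k=0}^{N-1}h_k(1-h_k-2s_kn_k).$$

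*If $V<0$, then for every rotation $T$ through a sufficiently small nonzero angle, the sequence (1) with $x_{-1}=x_0=1$ is unbounded.*

*Proof* Let $T(y)=(1-\xi)y$ with $\xi\in\mathbb C$. By (8) and (9),

$$r_k=\xi(w_k+s_kp_k),\qquad w_{k+1}=w_k-h_kr_k,\qquad p_{k+1}=t_{k+1}(p_k+\alpha_kr_k).$$

One period maps $(w_0,p_0)$ to $(w_N,p_N)$ by a matrix that is polynomial in $\xi$ and equals $\operatorname{diag}(1,t_1\cdots t_N)$ at $\xi=0$. For small $\xi$, this matrix has a simple eigenvalue $\zeta(\xi)$ with an eigenvector $(1,p_0(\xi))$. Both are analytic, with $\zeta(0)=1$ and $p_0(0)=0$.

Along the solution starting from this eigenvector, for $0\le k\le N$,

$$r_k=\xi+O(|\xi|^2),\qquad p_k=\tilde n_k\xi+O(|\xi|^2)$$

for some numbers $\tilde n_k$. They satisfy $\tilde n_{k+1}=t_{k+1}(\tilde n_k+\alpha_k)$, and $p_N=\zeta p_0$ gives $\tilde n_N=\tilde n_0$. Hence $\tilde n_k=n_k$.

Now let $|1-\xi|=1$. Then $2\langle r_k,y_k\rangle=|r_k|^2$, so

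$$|w_{k+1}|^2=|w_k|^2-h_k(1-h_k)|r_k|^2+2h_ks_k\langle r_k,p_k\rangle.$$

Summing over a period gives $|\zeta|^2=1-V|\xi|^2+O(|\xi|^3)$. This exceeds $1$ for small $\xi\ne0$.

The starting points $x_{-1}=x_0=1$ correspond to $(w_0,p_0)=(1,0)$. By continuity of the spectral projection, this vector has a nonzero component along the above eigenvector for small $\xi$. Thus $\{(w_k,p_k)\}$ is unbounded, and so is $\{x_k\}$. ∎

**Theorem 6.1** *In each of the following cases, (1) generates an unbounded sequence for some plane rotation.*

*(a) The parameters are constant, with $\alpha\in[1/2,1]$ and $\tau(\alpha)<t<1$.*

*(b) The pairs $(\alpha_k,t_{k+1})$ alternate between $(9/23,\,2/5)$ and $(25/58,\,3/8)$. Here $t_{k+1}=\tau(\alpha_k)$ for all $k$.*

*(c) The pairs run periodically through $(a(b),b)$, $(\alpha,t)$, $(1,0)$, where $\alpha\ge0$, $\sqrt{128\alpha}<t<1$ and $b=t/16$. Here the first and third pairs are admissible.*

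*(d) The pairs alternate between $(1,1/3)$ and $(1/2,0)$. Here $t_k=\tau(\alpha_k)$ for all $k\ge1$.*

*Proof* In each case we check that $V<0$.

(a) We have $s_k=s:=t/(1-t)$, $n_k=s\alpha$ and $D(s)=1/a(t)$. Hence $V=(1+s)\alpha\,(1-\alpha/a(t))<0$.

(b) We find

$$s_0=\frac{11}{17},\qquad s_1=\frac{21}{34},\qquad n_0=\frac{6\alpha_0+15\alpha_1}{34},\qquad n_1=\frac{8\alpha_0+3\alpha_1}{17}.$$

With $\alpha_0=522/1334$ and $\alpha_1=575/1334$, this gives

$$19652\,V=32368\alpha_0+31790\alpha_1-60704\alpha_0^2-36960\alpha_0\alpha_1-58355\alpha_1^2=-\frac{4123047}{1334^2}.$$

(c) Here $s_0=b(1+t)$, $s_1=t$, $s_2=0$ and $n_0=0$. Lemma 2.2(a) and $a(b)\ge1/2$ give

$$h_0-1=a(b)bt-\big[1-(1+b)a(b)\big]\ge\frac{bt}2-4b^2=\frac{t^2}{64}.$$

So the first term of $V$ is at most $-t^2/64$. The second is at most $h_1\le2\alpha$, and the third is zero. Thus $V\le2\alpha-t^2/64<0$.

(d) Here $n_0=s_1=0$, $h_0=4/3$ and $h_1=1/2$. Thus $V=-4/9+1/4<0$. ∎

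By (a), the function $\phi$ in Theorem 4.1 cannot be increased at any point of $[1/2,1]$. By (b), the formula $\phi=\tau$ cannot be extended to $[9/23,1]$. By (c), any valid bound that equals $\tau$ on $[1/2,1]$ is $O(\sqrt\alpha)$ as $\alpha\to0$. By (d), it is essential that $\alpha_k$ be paired with $t_{k+1}$ rather than with $t_k$.

The last example shows that comparison with fixed points alone cannot prove even Corollary 1(b).

**Theorem 6.2** *Let the pairs $(\alpha_k,t_{k+1})$ run periodically through*

$$(37/40,\ 1/16),\qquad(1/2,\ 3/10),\qquad(1/2,\ 0).$$

*These parameters satisfy the assumptions of Corollary 1(b). Nevertheless, there is a continuous quasi-non-expansive $T:\mathbb R^2\to\mathbb R^2$ with $\operatorname{Fix}T=\{0\}$ for which (1) generates an unbounded sequence.*

*Proof* The first assertion follows from $a(1/16)=225/242>37/40$ and $\tau(1/2)=1/3$.

Start from $x_{-1}=x_0=1$ and, for the moment, replace $T$ in successive steps by the rotations through $\pi,\eta,\eta,\pi,\eta,\eta,\dots$ Since $t_3=0$, we have $y_3=x_3$, and linearity gives $y_{k+3}=y_3y_k$ for all $k\ge0$. Also $|y_3|=\cos(\eta/2)|y_2|$. For $\eta=0$, direct calculation gives

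$$y_1=-\frac{309}{320},\qquad y_2=y_3=-\frac{3201}{3200}.$$

The number $309/320$ is not an integer power of $3201/3200$, as one sees from the prime factor $11$ of $3201$.

By continuity, we can fix a small $\eta>0$ such that, with $M:=|y_3|$, we have $1<M<|y_2|<M^2$, and $|y_1|$ is positive and not an integer power of $M$. The sets

$$R_0:=\{M^j:j\ge0\},\qquad R_1:=\{M^j|y_1|,\ M^j|y_2|:j\ge0\}$$

are then closed and disjoint. Choose a continuous function $\theta:[0,+\infty)\to[\eta,\pi]$ that equals $\pi$ on $R_0$ and $\eta$ on $R_1$, and set

$$T(y):=e^{i\theta(|y|)}y.$$

This operator is continuous, preserves the norm, and fixes only $0$. It is therefore quasi-non-expansive. It generates the sequence just constructed, for which $|x_{3j}|=M^j\to+\infty$. ∎

## 7 Conclusions

For non-expansive operators with a fixed point and coefficients in $[1/2,1]$, the condition $0\le t_{k+1}\le\tau(\alpha_k)$ is the largest stepwise bound on the inertial factors that keeps the iterates bounded. Under this bound, the series condition (4) is necessary and sufficient for weak convergence to a fixed point for all such operators. No monotonicity or slow variation of the parameters is needed.

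We have not determined the infimum of the numbers $\underline\alpha$ for which the bound $\tau$ remains valid on $[\underline\alpha,1]$. Theorems 4.1 and 6.1(b) place it between $9/23$ and $1/2$.

## Appendix A: Proof of Lemma 4.3

*Step 1: bounds on $c$.* We show that

$$\frac9{16}\le c'(v)\le\frac32,\qquad0\le v\le\frac12. \tag{16}$$

Differentiation gives $c'=P/D^3$, where

$$P(v)=1+9v+6v^2-16v^3-8v^4,$$

$$D(v)^3=1+3v+9v^2+13v^3+18v^4+12v^5+8v^6.$$

On $[0,1/2]$ we have

$$P(v)=1+7v+2v(1-2v)(1+5v+2v^2)\ge1+7v.$$

The function $D^3$ is convex there, with end values $1$ and $8$, so $D(v)^3\le1+14v$. Hence $c'(v)\ge(1+7v)/(1+14v)\ge9/16$.

For the upper bound,

$$3D(v)^3-2P(v)\ge1-9v+15v^2+71v^3\ge12\Big(v-\frac14\Big)^2+\Big(64v^3+\frac14-3v\Big)\ge0.$$

The last bracket is nonnegative by the arithmetic-geometric mean inequality applied to $64v^3,\frac18,\frac18$. This proves (16).

Since $c(0)=0$, it follows that

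$$\frac9{16}v\le c(v)\le\frac32v,\qquad0\le v\le\frac12. \tag{17}$$

In particular, $0\le K\le3/16$.

*Step 2: reduction to two values of $\alpha$.* Fix $t$ and $s'$, and note that $s=t(1+s')\in[0,1/2]$. The left-hand side of (10) minus its right-hand side is a quadratic polynomial in $\alpha$ with leading coefficient $-(1+s)D(s)+1/48<0$. By concavity, it suffices to prove (10) for $\alpha=a(t)$ and for $\alpha=t^2$.

*Step 3: the case $\alpha=a(t)$.* Put $\sigma:=t/(1-t)\in[0,1/2]$. Then $t(1+\sigma)=\sigma$ and $\alpha=1/D(\sigma)$. For $v\in[0,1/2]$ define

$$F(v):=f\big(\alpha,t(1+v)\big)+K\big(t(1+v)\big)-K(v).$$

Clearly $F(\sigma)=0$. From $f(\alpha,s)=\alpha(1+s)-\alpha^2(1+2s+3s^2+2s^3)$ we get

$$\partial_sf(\alpha,\sigma)=-\frac{(1+\sigma)(1+4\sigma)}{D(\sigma)^2},\qquad\partial_s^2f(\alpha,s)=-\alpha^2(6+12s).$$

Since $(1-t)\sigma=t$, it follows that

$$F'(\sigma)=t\,\partial_sf(\alpha,\sigma)+(1-t)c(\sigma)=0.$$

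The arithmetic-geometric mean inequality gives $3\sigma^2+\frac34\ge3\sigma$ and $2\sigma^3+\frac14\ge3\sigma/\sqrt[3]{32}\ge\frac9{10}\sigma$. Therefore

$$t\alpha=\frac{\sigma}{1+2\sigma+3\sigma^2+2\sigma^3}\le\frac{10}{59},\qquad\text{and so}\qquad(t\alpha)^2\le\frac1{34}.$$

Using (16), $t\le1/3$ and $t(1+v)\le1/2$, we obtain

$$F''(v)=c'(v)-t^2c'\big(t(1+v)\big)-(t\alpha)^2\big(6+12t(1+v)\big)\ge\frac9{16}-\frac16-\frac6{17}>\frac1{24}.$$

By Taylor's formula, $F(s')\ge(\sigma-s')^2/48$. Since $s-s'=(1-t)(\sigma-s')$, this proves (10) for $\alpha=a(t)$.

*Step 4: the case $\alpha=t^2$.* Here $\alpha(a(t)-\alpha)\le t^2$, so it suffices to bound the left-hand side of (10) below by $[t^2+(s-s')^2]/48$. As $\alpha\le1/9$ and $s\le1/2$,

$$f(\alpha,s)\ge\frac{t^2}9(1+s)(8-s-2s^2)=\frac{t^2}9(8+7s-3s^2-2s^3)\ge\frac89t^2.$$

If $s'\ge s$, then (17) gives

$$K(s)-K(s')\ge\frac9{32}(s'^2-s^2)\ge\frac9{32}(s-s')^2,$$

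and the required bound follows.

If $s'<s$, then $0<s-s'\le t$. By the Cauchy-Schwarz inequality,

$$s^2=(t+ts')^2\le\frac{t^2}{1-t^2}+s'^2\le\frac98t^2+s'^2.$$

Hence (17) gives $K(s)-K(s')\ge-\frac34(s^2-s'^2)\ge-\frac{27}{32}t^2$. Therefore

$$f(\alpha,s)+K(s)-K(s')\ge\Big(\frac89-\frac{27}{32}\Big)t^2\ge\frac{t^2}{24}\ge\frac{t^2+(s-s')^2}{48}.$$

This completes the proof. ∎
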